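# Q-QUADRATIC CONVERGENCE OF A HOMOTOPY BASED ITERATION AND THE DYNAMICS OF QUADRATIC MAPS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study how fast the iteration

$$(1.1)\qquad x^{k+1}=x^k-[(1-\lambda_k)I+\lambda_kF_x(x^k)]^{-1}F(x^k),\qquad \lambda_{k+1}=h(\lambda_k),$$

approaches a stationary point $x^*$ of a function $f$ on $\mathbb R^n$ with gradient $F$. Avriel and Dauer [1] obtained (1.1) from a homotopy and suggested the selection rule

$$(1.2)\qquad h(\lambda)=1-\alpha(\lambda-1)^2,\qquad 0<\alpha<1.$$

They proved that the pairs $(x^k,\lambda_k)$ converge Q-quadratically. For the points $x^k$ themselves they obtained only Q-superlinear and R-quadratic convergence, and the value of $\alpha$ played no part. We ask for which $\alpha$ the quotients $\|x^{k+1}-x^*\|/\|x^k-x^*\|^2$ stay bounded. Our results are local. They assume that $f$ is real analytic and that its second and third derivatives at $x^*$ satisfy a generic nondegeneracy condition.

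In Section 2 we divide the error by $1-\lambda_k$ and find that the rescaled iteration approaches a quadratic polynomial map $G$. In Section 3 we prove, for all but countably many $\alpha$, that Q-quadratic convergence holds from almost every nearby starting point if and only if almost no orbit of $G$ accumulates at the origin. We also find the asymptotic volume of the set of starting points from which it fails.

Section 4 settles the case $n=1$ for every $\alpha\ne0$. There $G$ is the logistic map, and the answer depends on $\alpha$ in a highly irregular way. For the local minimum $x^*=0$ of $f(x)=x^2+x^3$, with $\lambda_0\neq 1$ close to 1 and $\alpha_*=0.2978\ldots$, it is as follows.

| Value of $\alpha$ in (1.2) | Nearby starting points from which convergence is not Q-quadratic |
|---|---|
| $1/2\le\alpha<1$ | a set of positive measure |
| $\alpha_*<\alpha<1/2$ | none |
| $\alpha$ in a certain nowhere dense subset of $[1/4,\alpha_*]$ of positive measure | a set of positive measure |
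| every other $\alpha$ in $(0,\alpha_*)$ | a nonempty set of measure zero |

Section 5 discusses the choice of $h$ in any dimension. If $|h''(1)|$ is small, convergence is Q-quadratic from almost every nearby point, but from uncountably many points it has no Q-order greater than one.

That a Q-rate for a pair need not pass to its components was pointed out by Tapia [22]; see [7, 20] for the relations between the various rates. Dembo, Eisenstat and Steihaug [9] characterized the Q-order of a perturbed Newton method by the size of the perturbation relative to the current residual. Our Proposition 2.1 is a criterion of that kind. Such a criterion does not say whether a sequence $\lambda_k$ fixed in advance will satisfy it. For a related parameterized Newton method, Gould, Orban, Sartenaer and Toint [11] obtained componentwise Q-rates arbitrarily close to quadratic. Our question concerns order exactly two, and we know of no earlier answer to it.

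Rescaling an optimization algorithm into a dynamical system is the theme of Pronzato, Wynn and Zhigljavsky [21], and chaotic behavior of a rescaled affine scaling method is studied in [5]. The rescaling used here is the blow-up of a superattracting fixed point, as in Hubbard and Papadopol [14]. Stable manifolds in that setting have been constructed over hyperbolic sets and over points typical for the equilibrium measure [2, 14, 16]. We need to follow Lebesgue almost every real orbit, with no hyperbolicity assumption. For this we combine a volume estimate in the manner of Favre and Jonsson [10] with a theorem of Bell, Ghioca and Tucker [3]. The facts about the logistic map itself are quoted from the literature.

## 2. Derivation

Take $x^*=0$. Let $f$ be real analytic near $0$, with $F(0)=0$ and $A=F_x(0)$ nonsingular. Let $h$ be three times continuously differentiable, with

$$(2.1)\qquad h(1)=1,\qquad h'(1)=0,\qquad h(\lambda)\ne1\ \text{ for }\lambda\ne1\text{ near }1,$$

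and put $\alpha=-h''(1)/2$. This agrees with (1.2), but $\alpha$ may now be any real number. Throughout, $\lambda_0\ne1$ is sufficiently close to 1, depending on $f$ and $h$. Norms are Euclidean, and $C,c$ denote positive constants independent of $k$ and $\lambda_0$.

Write $\varepsilon_k=1-\lambda_k$. Then

$$(2.2)\qquad \varepsilon_{k+1}=a_k\varepsilon_k^2,\qquad 0\ne a_k=\alpha+O(\varepsilon_k),\qquad |\varepsilon_k|\le(C|\varepsilon_0|)^{2^k}.$$

Define

$$M=A^{-1}-I,\qquad q(u)=\tfrac12A^{-1}F_{xx}(0)[u,u],\qquad P(u)=Mu+q(u).$$

One step of (1.1) with $\lambda=1-\varepsilon$ takes $x$ to

$$S_\varepsilon(x)=[F_x(x)+\varepsilon(I-F_x(x))]^{-1}\{F_x(x)x-F(x)+\varepsilon(I-F_x(x))x\}.$$

Expanding both factors gives a $\delta>0$ such that

$$(2.3)\qquad \|S_\varepsilon(x)-\varepsilon Mx-q(x)\|\le C\|x\|(\|x\|+|\varepsilon|)^2$$

for $|\varepsilon|\le\delta$ and all complex $x$ with $\|x\|\le\delta$. If $\delta$ is small, it follows that $x^k\to0$ Q-superlinearly whenever $\|x^0\|\le\delta$.

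Now put $u^k=x^k/\varepsilon_k$ and $P_\varepsilon(u)=\varepsilon^{-2}S_\varepsilon(\varepsilon u)$. Iteration (1.1) becomes

$$(2.4)\qquad u^{k+1}=G_k(u^k),\qquad G_k=P_{\varepsilon_k}/a_k,$$

and (2.3) becomes

$$(2.5)\qquad \|P_\varepsilon(u)-P(u)\|\le C|\varepsilon|\,\|u\|(1+\|u\|)^2\qquad\text{for }\|\varepsilon u\|\le\delta.$$

When $\alpha\ne0$ the maps $G_k$ therefore approach the quadratic map

$$G=P/\alpha.$$

By Cauchy's estimates, $G_k-G$ and its derivatives of any fixed order are $O(\varepsilon_k)$ on bounded sets. We write $G^k$ for the $k$-th iterate of $G$.

As in [20], let $Q_p\{x^k\}=\limsup\|x^{k+1}\|/\|x^k\|^p$, with the value $0$ if some $x^k=0$. We call the convergence Q-quadratic when $Q_2\{x^k\}<\infty$. The object of study is the set

$$X(\lambda_0)=\{x^0\in\mathbb R^n:\ \|x^0\|\le\delta,\ Q_2\{x^k\}=\infty\}.$$

**Proposition 2.1.** *Suppose $M$ is nonsingular and $\|x^0\|\le\delta$. Then $x^0\in X(\lambda_0)$ if and only if $u^k\ne0$ for all $k$ and $\liminf\|u^k\|=0$.*

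*Proof.* For $x^k\ne0$, inequality (2.3) gives

$$(2.6)\qquad \left|\frac{\|x^{k+1}\|}{\|x^k\|^2}-\frac{\|Mu^k\|}{\|u^k\|^2}\right|\le C+\frac{C|\varepsilon_k|}{\|u^k\|}.$$

Since $c\|u\|\le\|Mu\|\le C\|u\|$ and $\varepsilon_k\to0$, the first quotient is bounded exactly when $1/\|u^k\|$ is. □

We call $f$ *nondegenerate* if $q$ has no zero in $\mathbb C^n$ other than $0$, and the derivative $DP$ is nonsingular at every complex zero of $P$. In particular $M=DP(0)$ is then nonsingular. For $n=1$ the condition is that $f''(0)\ne0,1$ and $f'''(0)\ne0$.

Nondegeneracy is generic. It says that the $n$ quadrics $A(tMu+q(u))=0$ in complex projective space meet transversally and not at $t=0$. By elimination theory this fails on an algebraic set of second and third derivatives. That set is proper, since $\sum_i(x_i^2+x_i^3)$ is nondegenerate.

**Proposition 2.2.** *Suppose $f$ is nondegenerate and $\delta$ is small. There is a $\rho\ge1$ such that for complex $u$ with $\|u\|\ge\rho$,*

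$$\|P(u)\|\ge2(1+|\alpha|)\|u\|,\qquad\text{and}\qquad\|G_k(u)\|\ge2\|u\|\ \text{ if }\|\varepsilon_ku\|\le\delta.$$

*One value of $\rho$ serves for all $|\alpha|\le1$.*

*Proof.* We have $\|q(u)\|\ge c\|u\|^2$. By (2.5), both $\|P(u)\|$ and $\|P_{\varepsilon_k}(u)\|$ are at least

$$c\|u\|^2-\|M\|\,\|u\|-C\delta(1+\|u\|)^2.$$

For small $\delta$ and large $\|u\|$ this exceeds $2(1+|\alpha|)\|u\|$. Finally, $|a_k|\le1+|\alpha|$. □

Let $B$ be the closed ball of radius $\rho$ about $0$ in $\mathbb R^n$. An orbit of $G$ or of (2.4) either stays in $B$ or tends to infinity. In particular $X(\lambda_0)\subset\varepsilon_0B$.

## 3. The limit map and convergence for the general case

In this section $f$ is nondegenerate and $\alpha\ne0$. We wish to replace the maps $G_k$ by $G$ in Proposition 2.1. The obstacle is the critical set

$$\Gamma=\{u\in\mathbb C^n:\det DP(u)=0\},$$

near which a small error in $u^{k+1}$ cannot be absorbed by a comparably small change in $u^k$.

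Let $K$ be the compact set of real points whose $G$-orbits stay in $B$. Let $m_j(u)$ be the number of indices $0\le i<j$ with $G^i(u)\in\Gamma$. We call $\alpha$ *admissible* if there is an $N\ge1$ such that

$$(3.1)\qquad (n+1)^{m_N(u)}<2^N\qquad\text{for all }u\in K.$$

**Proposition 3.1.** *All but countably many $\alpha$ are admissible.*

*Proof.* For $t\in\mathbb C$ and an integer $p\ge1$, let $Z_p(t)$ be the set of $u\in\mathbb C^n$ such that the iterate $(tP)^{jp}(u)$ lies in $\Gamma$ for every $j\ge0$. These are polynomial equations in $(t,u)$. By Chevalley's theorem, the set of $t$ with $Z_p(t)\ne\emptyset$ is finite or has finite complement.

We show that $Z_p(t)$ is empty for large $|t|$. The map $P$ is proper and has no zero on $\Gamma$, so $\|P\|\ge c$ on $\Gamma$. If $|t|\ge\max(1,\rho/c)$, Proposition 2.2 gives

$$(tP)^{jp}(Z_p(t))\subset\{u:\|u\|\ge2^{jp-1}\rho\},\qquad j\ge1.$$

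The sets on the left decrease with $j$. They are algebraic, because a proper polynomial map takes algebraic sets to algebraic sets. Hence they are eventually constant, and so eventually empty. Thus $Z_p(t)=\emptyset$.

It follows that, outside a countable set of $\alpha$, all the sets $Z_p(1/\alpha)$ are empty. Fix such an $\alpha$. By [3, Theorem 1.4], the times at which an orbit of a polynomial map visits an algebraic set form finitely many arithmetic progressions together with a set of density zero. Infinite progressions have just been excluded, so $m_j(u)/j\to0$ for each $u$.

Choose $\eta>0$ with $(n+1)^\eta<2$. The open sets $\{u:m_j(u)\le\eta j\}$, $j\ge1$, cover $K$, so those with $j\le\ell$ do for some $\ell$. Cutting an orbit in $K$ into successive segments of this kind gives $m_N(u)\le\eta N+\ell$. Hence (3.1) holds for large $N$. □

For the rest of the section $\alpha$ is admissible. Let $(H_k)$ denote either the sequence $(G_k)$ or the constant sequence $G$, and consider orbits $u^{k+1}=H_k(u^k)$. Let $K_H$ be the set of $u^0$ whose orbits stay in $B$. Put $\Delta=\det DG$, and let $\nu$ be Lebesgue measure normalized by $\nu(B)=1$.

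**Proposition 3.2.** *There is a $\gamma\in[1,2)$, independent of $\lambda_0$, such that for every Borel set $E\subset B$ and every $k$,*

$$(3.2)\qquad \nu\{u^0\in K_H:u^k\in E\}\le C^k\,\nu(E)^{c\gamma^{-k}}.$$

*Proof.* We first treat one step. The polynomial $\Delta$ is not zero and has degree $d\le n$. Its $d$-th derivative in a suitable real direction is a nonzero constant, so the same derivative of $\det DH_k$ is bounded away from zero on $B$. If $|\phi^{(d)}|\ge c$ on an interval and $d\ge1$, then $\{|\phi|\le t\}$ has length at most $Ct^{1/d}$; see [6]. Fubini's theorem gives

$$(3.3)\qquad \nu\{u\in B:|\det DH_k(u)|\le t\}\le Ct^{1/n},\qquad 0<t\le1,$$

and this is also clear when $d=0$.

On a fixed large sphere in $\mathbb C^n$ we have $\|H_k(u)-y-q(u)/\alpha\|<\|q(u)/\alpha\|$ for all $y\in B$. By Rouché's theorem in several variables, each such $y$ has at most $2^n$ preimages in $B$. The change of variables formula now gives

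$$(3.4)\qquad \nu\{u\in B:H_k(u)\in E,\ |\det DH_k(u)|\ge t\}\le2^n\nu(E)/t.$$

Add (3.3) and (3.4), taking $t=\nu(E)^{n/(n+1)}$, or letting $t\to0$ if $E$ is null. We obtain

$$(3.5)\qquad \nu\{u\in B:H_k(u)\in E\}\le C\nu(E)^{1/(n+1)}.$$

Let $N$ be as in (3.1) and let $m$ be the largest integer with $(n+1)^m<2^N$. There is a $\tau>0$ such that, for $|\varepsilon_0|\le\tau$, any $N$ consecutive points of an orbit staying in $B$ include at most $m$ with $|\Delta|<\tau$. Otherwise, letting $\tau\to0$ and taking a limit of the first points of offending segments, we would find $u\in K$ with $m_N(u)>m$. We take $\varepsilon_0$ so small that also $|\det DH_k-\Delta|\le\tau/2$ on $B$.

Classify the points of $K_H$ by the set of indices $j<k$ with $|\Delta(u^j)|<\tau$. There are at most $2^k$ classes, and each has at most $m(k/N+1)$ such indices. Within a class, pull $E$ back one step at a time. Use (3.5) at these indices and (3.4) with $t=\tau/2$ at the others. Summing over the classes gives (3.2), with $c=(n+1)^{-m}$ and $\gamma=(n+1)^{m/N}<2$. □

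Fix $\beta$ with $\gamma<\beta<2$. For $L\ge1$, call $u^0\in K_H$ *$L$-regular* if

$$|\Delta(u^k)|\ge\exp(-L\beta^k)\qquad\text{for all }k\ge0.$$

By (3.2), and (3.3) applied to $G$, the points of $K_H$ that are not $L$-regular have $\nu$-measure at most

$$(3.6)\qquad \omega(L)=\sum_{k\ge0}C^{k+1}\exp\{-cL(\beta/\gamma)^k/n\}.$$

This bound is independent of $\lambda_0$ and tends to zero as $L\to\infty$.

Along a regular orbit the perturbations, which decay like $\exp(-c2^k)$, are eventually much smaller than the Jacobians. This allows the usual contraction proof of shadowing to be carried out without hyperbolicity.

**Proposition 3.3.** *Let $(H_k)$ be one of the two sequences and $(\tilde H_k)$ the other. There is a constant $C_1$, independent of $L$ and $\lambda_0$, with the following property. If*

$$\chi=C_1e^{2L}|\varepsilon_0|^{1/2}\le\tfrac12,$$

*then there is a map $\varphi$ from the $L$-regular points of $K_H$ into $K_{\tilde H}$ such that*

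*(i) the $\tilde H$-orbit $\tilde u^k$ of $\varphi(u^0)$ satisfies $\|\tilde u^k-u^k\|\le|\varepsilon_k|^{1/2}$ for all $k$;*

*(ii) the map $u^0\mapsto\varphi(u^0)-u^0$ has Lipschitz constant at most $\chi$.*

*Proof.* Write $H_k=G+e_k$ and $\tilde H_k=G+\tilde e_k$, and put

$$\Theta_k(u,w)=q(w)/\alpha+\tilde e_k(u+w)-e_k(u).$$

Since $G$ is quadratic, $u^k+w^k$ is an $\tilde H$-orbit exactly when the sequence $w=(w^k)$ is a fixed point of the operator

$$(\Psi w)^k=DG(u^k)^{-1}[w^{k+1}-\Theta_k(u^k,w^k)].$$

We work on the closed unit ball of the norm $\|w\|_*=\sup_k|\varepsilon_k|^{-1/2}\|w^k\|$. By (2.2), every sequence satisfies $\|w^{k+1}\|\le C|\varepsilon_k|\,\|w\|_*$. For $u\in B$ and a vector $w$ of length at most $|\varepsilon_k|^{1/2}$,

$$\|\Theta_k\|\le C|\varepsilon_k|,\qquad\|D_u\Theta_k\|\le C|\varepsilon_k|,\qquad\|D_w\Theta_k\|\le C|\varepsilon_k|^{1/2}.$$

Regularity gives $\|DG(u^k)^{-1}\|\le Ce^{L\beta^k}$. Let $\Lambda\ge1$ be a common Lipschitz constant of the $H_k$ on $B$. For a second $L$-regular orbit $\bar u^k$ we have $\|u^k-\bar u^k\|\le\Lambda^k\|u^0-\bar u^0\|$, and therefore

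$$\|DG(u^k)^{-1}-DG(\bar u^k)^{-1}\|\le Ce^{2L\beta^k}\Lambda^k\|u^0-\bar u^0\|.$$

Let $\bar\Psi$ be the operator belonging to $\bar u^0$, and put $\zeta=\sup_k\Lambda^ke^{2L\beta^k}|\varepsilon_k|^{1/2}$. The preceding bounds give, on the unit ball,

$$\|\Psi w\|_*\le C\zeta,\qquad\|\Psi w-\bar\Psi\bar w\|_*\le C\zeta\,(\|w-\bar w\|_*+\|u^0-\bar u^0\|).$$

By (2.2), the $k$-th term in the definition of $\zeta$ is at most $(C\Lambda e^{2L}|\varepsilon_0|^{1/2})^{2^k}$. So if $C_1$ is large enough, $C\zeta\le\chi/2$.

Then $\Psi$ is a contraction of the unit ball, and its fixed point $w$ depends on $u^0$ with Lipschitz constant at most $\chi$. Put $\varphi(u^0)=u^0+w^0$. The orbit of this point is bounded, and hence stays in $B$. □

**Theorem 3.4.** *Let $f$ be nondegenerate, $\alpha$ admissible, and $Z\subset\mathbb R^n$ any null set. For almost every $x^0$ with $\|x^0\|\le\delta$, either $\|u^k\|\to\infty$ in (2.4), or there are an index $j$ and a point $y\in K\setminus Z$ such that*

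$$\|u^{j+k}-G^k(y)\|\le|\varepsilon_{j+k}|^{1/2}\qquad\text{for all }k\ge0.$$

*Proof.* By (3.6) it suffices to treat the $L$-regular points for each integer $L$. If $u^0$ is $L$-regular, then $u^j$ is $L\beta^j$-regular for the iteration started with parameter $\lambda_j$. Since $\beta<2$, (2.2) gives $e^{2L\beta^j}|\varepsilon_j|^{1/2}\to0$. Thus Proposition 3.3 applies at some time $j$ that does not depend on $u^0$.

The resulting map $\varphi$ has a Lipschitz inverse, so $\varphi^{-1}(Z)$ is null. By (3.2), $u^j\notin\varphi^{-1}(Z)$ for almost every $L$-regular $u^0$. Take $y=\varphi(u^j)$. □

We can now state the result on the convergence rate. Let

$$Y=\{u\in\mathbb R^n:\liminf_{k\to\infty}\|G^k(u)\|=0\}.$$

This subset of $B$ depends only on $\alpha$ and the second and third derivatives of $f$ at $0$.

**Theorem 3.5.** *Let $f$ be nondegenerate. For every admissible $\alpha$, and so for all but countably many $\alpha$,*

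$$(3.7)\qquad \lim_{\lambda_0\to1}\frac{\operatorname{vol}X(\lambda_0)}{|1-\lambda_0|^n}=\operatorname{vol}Y.$$

*Moreover, for all $\lambda_0\ne1$ sufficiently close to 1, the set $X(\lambda_0)$ is null if and only if $Y$ is null.*

*Proof.* Let $Y'$ be the set of $u^0$ with $\liminf\|u^k\|=0$ in (2.4). By Proposition 2.1, and (3.2) with $E=\{0\}$, it differs from $X(\lambda_0)/\varepsilon_0$ by a null set.

The map of Proposition 3.3 takes the $L$-regular points of $Y$ into $Y'$. Its inverse has Lipschitz constant at most $(1-\chi)^{-1}$. Hence

$$\nu(Y')\ge(1-\chi)^n(\nu(Y)-\omega(L)).$$

The same inequality holds with $Y$ and $Y'$ interchanged. Letting first $\lambda_0\to1$ and then $L\to\infty$ proves (3.7).

If $Y$ has positive volume, then so does $X(\lambda_0)$, by (3.7). If $Y$ is null, Theorem 3.4 with $Z=Y$ shows that $Y'$ is null. □

## 4. Convergence for functions of one variable

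Let $n=1$, $\sigma=f''(0)\ne0,1$, $f'''(0)\ne0$ and $\alpha\ne0$. The substitution

$$(4.1)\qquad u=\frac{2(\sigma-1)}{f'''(0)}\,v$$

turns $G$ into the logistic map

$$(4.2)\qquad g(v)=rv(1-v),\qquad r=\frac{1-\sigma}{\alpha\sigma}.$$

By (2.5) it turns $G_k$ into a map $g_k$ satisfying, uniformly on bounded sets,

$$(4.3)\qquad g_k(v)=v\,[r(1-v)+O(\varepsilon_k)].$$

The critical point $1/2$ is fixed only when $r=2$. For every other $r$, condition (3.1) holds with $N=2$.

For $r\le1$ the substitution $y=(rv+1-r)/(2-r)$ turns $g$ into $y\mapsto sy(1-y)$ with $s=2-r$. It takes $v=0$ to the fixed point $1-1/s$. For negative $r$ the origin is thus the interior fixed point of the usual logistic map, and it may lie inside a chaotic attractor.

Let $r_*=-1.6785\ldots$ be the real root of $r^2(4-r)=16$. The number $g^2(1/2)=r^2(4-r)/16$ is less than 1 for $r>r_*$ and greater than 1 for $r<r_*$. For $-2\le r\le r_*$, the interval $T_r=[g(1/2),g^2(1/2)]$ is invariant and contains $[0,1]$. Define

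$$\Sigma=\{r\in[-2,r_*]:\ g\text{ has an orbit that is dense in }T_r\}.$$

We use four known results.

**(A)** For $-2\le r\le r_*$ there is a set $\Omega$ which is the limit set of the orbit of $v$, both for almost every $v\in T_r$ and for a residual set of $v\in T_r$. It is one of the following (Lyubich [17]):

- a periodic orbit whose basin has interior;
- a cycle of intervals with disjoint interiors;
- a nested intersection of such cycles with periods tending to infinity.

In the first case $\Omega$ attracts the critical point, and in the other two it contains it [19].

**(B)** In the real quadratic family, the parameters with an attracting periodic orbit are open and dense among those with bounded critical orbit (Graczyk and Świątek [12], Lyubich [18]).

**(C)** Every interval $(a_0,2)$ contains a set of $a$ of positive measure for which $z\mapsto1-az^2$ is topologically mixing on $[1-a,1]$. This comes from the work of Jakobson [15], Benedicks and Carleson [4] and Young [23]; see [8, Section 1] for this formulation.

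**(D)** For $s>4$, almost every orbit of $y\mapsto sy(1-y)$ is unbounded (Henry [13]).

**Proposition 4.1.** *The set $\Sigma$ is nowhere dense, has positive measure, and contains $-2$ and $r_*$. In the coordinate $v$, the set $Y$ has length*

$$\ell_r=\begin{cases}(2-r)/|r|,&\text{if }0<|r|\le1\text{ or }r\in\Sigma,\\ 1,&\text{if }r=4,\\ 0,&\text{if }r>4,\text{ or if }r<r_*\text{ and }r\notin\Sigma.\end{cases}$$

*Proof.* For $-2\le r\le1$ the points with bounded orbits form the interval $I_r$ with endpoints $1/r$ and $1-1/r$, which corresponds to $0\le y\le1$. Its length is $(2-r)/|r|$. If $|r|\le1$, then $1\le s\le3$, and it is classical that every $y\in(0,1)$ is attracted to $1-1/s$. So $Y$ is the interior of $I_r$.

If $r>4$ or $r<-2$, then $Y$ is null by (D). For $r=4$ and $r=-2$ we have, respectively,

$$(4.4)\qquad g^k(\sin^2\pi t)=\sin^2(2^k\pi t),\qquad g^k(\tfrac12+\cos2\pi t)=\tfrac12+\cos(2^{k+1}\pi t).$$

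For almost every $t$ the sequence $2^kt$ is dense modulo 1. Hence $\ell_4=1$ and $-2\in\Sigma$.

Now let $-2\le r\le r_*$. The map $g$ takes the interior of $I_r$ into $[r/4,1-1/r)$, and $g(v)<v$ on $(0,1-1/r)$. So every orbit from the interior of $I_r$ enters $T_r$. Preimages of null sets under $g$ are null. By (A), therefore, $Y$ has full measure in $I_r$ if $0\in\Omega$, and is null otherwise.

We claim that $0\in\Omega$ exactly when $r\in\Sigma$. If $r\in\Sigma$, the points with dense orbits are residual in $T_r$, so $\Omega=T_r$. Conversely, suppose $0\in\Omega$. The fixed point $0$ is repelling, which excludes the first case of (A). A fixed point in a cycle of intervals belongs to all of them, so the period is at most two. This excludes the third case and shows that $\Omega$ is an interval. It is invariant and contains $1/2$, so it equals $T_r$, and $r\in\Sigma$.

For $r=r_*$ we have $g^3(1/2)=0$, so $0\in\Omega$ by the last sentence of (A). Thus $r_*\in\Sigma$.

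An attracting periodic orbit attracts the critical point, hence lies in $T_r$, and rules out a dense orbit. So $\Sigma$ is nowhere dense by (B). Finally, $g$ is affinely conjugate to $1-az^2$ with $a=r(r-2)/4$, and $T_r$ corresponds to $[1-a,1]$. So $\Sigma$ has positive measure by (C). □

**Theorem 4.2.** *Let $n=1$, $\sigma=f''(0)\ne0,1$, $f'''(0)\ne0$ and $\alpha\ne0$, and let $r$ be given by (4.2). The following hold for all $\lambda_0\ne1$ sufficiently close to 1.*

*(i) If $r_*<r<-1$ or $1<r<4$, then $X(\lambda_0)$ is empty.*

*(ii) If $|r|\le1$, $r=4$ or $r\in\Sigma$, then $X(\lambda_0)$ has positive measure, and*

$$\lim_{\lambda_0\to1}\frac{\operatorname{vol}X(\lambda_0)}{|1-\lambda_0|}=\frac{2|1-\sigma|}{|f'''(0)|}\,\ell_r.$$

*(iii) For every other $r$, the set $X(\lambda_0)$ is nonempty and has measure zero.*

*Proof.* Part (ii) and the assertion on measure in (iii) follow from Theorem 3.5, Proposition 4.1 and (4.1).

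In the remaining arguments $|r|>1$. By (4.3) there are an interval $U=[-\xi,\xi]$ and a number $\kappa>1$ such that the bracket in (4.3) has the sign of $r$ and modulus at least $\kappa$ on $U$, for all $k$.

To prove (i), suppose $x^0\in X(\lambda_0)$. The corresponding sequence $v_k$ is bounded, never vanishes, and has $\liminf|v_k|=0$. We first show that $\limsup v_k<1$. For $1<r<4$ this follows from $v_{k+1}\le r/4+o(1)$.

For $r_*<r<-1$ we have $g(r/4)<1$. Choose $b<r/4$ and $d\in(1/2,1)$ with $g(b)<d$. The function $g$ is convex with minimum $r/4$, and $g(d)<0$. So $g$ maps $[b,d]$ into its interior, and the same is true of $g_k$ for large $k$. This interval is a neighborhood of $0$. Hence $v_k$ eventually enters it and stays there.

In both cases (4.3) now gives $|v_{k+1}|\ge c|v_k|$ for all $k$ from some index $j$ on. Also $|v_{k+1}|\ge|v_k|$ whenever $v_k\in U$. By induction $|v_k|\ge\min(|v_j|,c\xi)$ for $k\ge j$, a contradiction.

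It remains to find a point of $X(\lambda_0)$ when $r>4$ or $r<r_*$. On $(0,1/2]$ we have $g(v)\ge2v$ in the first case. In the second,

$$g^2(v)=r^2v(1-v)[1-rv(1-v)]\ge\tfrac12r^2v,\qquad \tfrac12r^2>1.$$

So some image of $U$ under iteration of $g$ contains $[0,1/2]$. One or two steps later we obtain an interval $g^\ell(U)$ containing both $0$ and a number greater than 1.

Consequently there is a compact interval $V$ about 1, not containing $0$, with two properties for small $\varepsilon_0$. Every composition of $\ell$ consecutive maps $g_k$ takes $U$ onto an interval containing $V$, and every $g_k(V)$ is a neighborhood of $0$. In addition, $g_k([-t,t])\supset[-\kappa t,\kappa t]$ for $t\le\xi$.

We can therefore choose uniformly bounded compact intervals $J_k$ with $g_k(J_k)\supset J_{k+1}$, as follows. Start from $U$, pass in $\ell$ steps to $V$, pass to a small interval $[-t,t]$, and expand back to $U$. Repeat this with values of $t$ tending to zero. By compactness there is an orbit with $v_k\in J_k$ for all $k$. It visits $V$ infinitely often, so it never vanishes, and $\liminf|v_k|=0$. Proposition 2.1 completes the proof. □

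For $f(x)=x^2+x^3$ we have $r=-1/(2\alpha)$. This gives the table in Section 1, with $\alpha_*=-1/(2r_*)$. Since $\Sigma$ is not a finite union of points and intervals, no finite Boolean combination of polynomial inequalities in $\alpha$ describes when this one cubic is minimized Q-quadratically from almost every nearby point.

Theorem 3.4 also measures the size of the failure.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, for almost every $x^0\in X(\lambda_0)$,*

$$\limsup_{k\to\infty}\frac{\log(|x^{k+1}|/|x^k|^2)}{\log k}=\begin{cases}2,&\text{if }r=4,\\1,&\text{if }r=-2.\end{cases}$$

*Proof.* Fix $t_0$ and let $d_k$ be the distance from $2^kt-t_0$ to the integers. For almost every $t$ we have $\limsup\log(1/d_k)/\log k=1$. The upper bound is the first Borel–Cantelli lemma. The lower bound is the second, applied to disjoint blocks of about $\theta\log_2k$ binary digits following position $k$, for each rational $\theta\in(0,1)$.

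By (4.4), $|g^k(v)|$ is comparable to $d_k^2$ with $t_0=0$ when $r=4$. When $r=-2$ it is comparable to the smaller of the two distances with $t_0=\pm1/3$. Apply Theorem 3.4 with $Z$ the set of points corresponding to exceptional $t$. The errors $|\varepsilon_k|^{1/2}$ decay faster than every power of $1/k$, so (2.6) gives the result. □

## 5. Discussion of the selection rule and some results in any dimension

For large and for small $|\alpha|$ the rate can be decided directly. Here admissibility is not assumed, and $\alpha=0$ is allowed.

**Theorem 5.1.** *Let $f$ be nondegenerate and let $h$ satisfy (2.1). There is an $\alpha_0>0$, depending only on $f$, such that the following hold for all $\lambda_0\ne1$ sufficiently close to 1.*

*(i) If $|\alpha|>\|A^{-1}-I\|$, then $X(\lambda_0)$ contains every $x^0$ with $0<\|x^0\|\le c|1-\lambda_0|$.*

*(ii) If $|\alpha|\le\alpha_0$, then $X(\lambda_0)$ is null. It nevertheless contains uncountably many points for which $Q_p\{x^k\}=\infty$ for every $p>1$.*

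*Proof.* In case (i), (2.5) gives $\|G_k(u)-Mu/\alpha\|\le C(\|u\|+|\varepsilon_0|)\|u\|$ near $0$. Hence $0<\|G_k(u)\|\le\theta\|u\|$ on a small punctured ball, for some $\theta<1$. Proposition 2.1 applies.

For (ii), take the ball $B$ that serves for $|\alpha|\le1$. By Bézout's theorem $P$ has exactly $2^n$ complex zeros. The nonreal ones occur in conjugate pairs, and $0$ is a zero. So the real zeros $z_1=0,z_2,\ldots,z_m$ number at least two, and they lie in the interior of $B$.

As $\varepsilon\to0$, $P_\varepsilon$ tends to $P$ in $C^1(B)$. The inverse function theorem gives disjoint closed balls $B_i\subset B$ about the $z_i$, and constants $s,\kappa>0$, with the following property for small $\varepsilon$. Each $y$ with $\|y\|\le s$ has exactly $m$ preimages in $B$ under $P_\varepsilon$, one point $\psi_{i,\varepsilon}(y)$ in each $B_i$, and each $\psi_{i,\varepsilon}$ has Lipschitz constant at most $\kappa$.

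Choose $\alpha_0\le1$ so that $2\alpha_0\rho\le s$ and $\theta=2\alpha_0\kappa$ satisfies $m\theta^n<1$. For $\lambda_0$ near 1 we have $|a_k|\le2\alpha_0$. A sequence in $B$ is then an orbit of (2.4) exactly when

$$u^k=\psi_{i_k,\varepsilon_k}(a_ku^{k+1}),\qquad k\ge0,$$

for some sequence of indices $i_k$. The maps on the right are contractions of $B$ with constant $\theta$. So the orbits staying in $B$ correspond one to one with the index sequences. For each $k$, their starting points are covered by $m^k$ sets of diameter at most $2\rho\theta^k$. Hence $X(\lambda_0)$ is null.

Since $\psi_{1,\varepsilon}(0)=0$, a run $i_k=\cdots=i_{k+\ell-1}=1$ forces $\|u^k\|\le\rho\theta^\ell$. Choose an index sequence with infinitely many entries different from 1, so that no $u^k$ vanishes. Separate these entries by runs of 1's so long that $\|u^k\|\le|\varepsilon_k|^k$ at the start of each run. There are uncountably many such sequences. At the late starting times of these runs, (2.6) gives

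$$\frac{\|x^{k+1}\|}{\|x^k\|^p}\ge c|\varepsilon_k|^{2-p}\|u^k\|^{1-p}\ge c|\varepsilon_k|^{2-p-k(p-1)},$$

which tends to infinity for every $p>1$. □

**Corollary 5.2.** *For every $n$ and every three times continuously differentiable rule $h$ satisfying (2.1), there is a cubic polynomial $f$ with positive definite Hessian at $0$ such that $X(\lambda_0)\ne\emptyset$ for all $\lambda_0\ne1$ near 1.*

*Proof.* Take $f=\sum_i(\tfrac12\sigma x_i^2+x_i^3)$ with $\sigma\ne1$ close to 1. Apply part (i) of the theorem if $\alpha\ne0$, and part (ii) if $\alpha=0$. □

Thus no such rule turns the R-quadratic conclusion of [1] into a Q-quadratic one for all functions and starting points. On the other hand, a rule with $h''(1)=0$, such as $h(\lambda)=1-(1-\lambda)^3$, gives local Q-quadratic convergence from almost every $x^0$ for every nondegenerate $f$. By part (i), no rule of the form (1.2) does so.

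**Remark.** The Levenberg–Marquardt step $x-[\mu I+F_x(x)]^{-1}F(x)$ satisfies (2.3) with $\varepsilon=\mu$ and $M=A^{-1}$. For the schedule $\mu_{k+1}=\alpha\mu_k^2$, the same proofs give the three cases of Theorem 4.2 with $r=1/(\alpha\sigma)$. At a minimum and with $\alpha>0$ this number is positive, so the set $\Sigma$ is never met. The irregular dependence on $\alpha$ in (1.2) comes from the combination $(1-\lambda)I+\lambda F_x$, which makes $r$ negative when $\sigma>1$.

For $n\ge2$, Theorem 3.5 reduces the question to the single map $G$, but we have not classified the values of $\alpha$ between the two ranges of Theorem 5.1. In one variable, failure on a set of positive measure is confined to a nowhere dense set of $\alpha$ once the origin ceases to attract. We do not know whether this remains true in higher dimensions.
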